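# Can the Last Layer Match the Full Network at Finite Width?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian model on the last layer of a deep network is a cheap substitute for one that linearizes all of its parameters. Wilson et al. (2026) compared the two through the limiting Bayes free energy of a random network. They showed that both reach the same optimum as the width outgrows the sample size, and concluded that their theory gives full linearization no intrinsic advantage. We prove that this tie does not extend to any finite ratio of width to sample size. In their model, with equal widths and tuned prior scales, full linearization has strictly lower free energy for every depth, activation and noise level $\tau<1$. This is sharp: the ratio of the two excess free energies can approach one, and widening the last layer by an arbitrarily small fraction can reverse the order. For a fixed nonlinear activation, however, the gap grows exponentially with depth. We determine the best universal lower bound on the extra width that a random last layer needs to close it.

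## 1 Introduction

Many methods of uncertainty quantification (UQ) replace a deep neural network (DNN) by its linearization and place a Gaussian prior on the weights. Linearizing in all parameters gives a Gaussian process (GP) with the Neural Tangent Kernel (NTK). Linearizing in the last layer gives a much cheaper GP with the Conjugate Kernel (CK). We would like to know what the cheaper model loses.

Wilson et al. (2026) measure this loss by the Bayes free energy (BFE), the negative log marginal likelihood. They compute its limit for random networks whose widths are proportional to the sample size, and solve the resulting equations at the two extremes. For very wide networks, both kernels attain the smallest possible BFE. For very narrow networks with a nonlinear activation, only the NTK does. They report this as the only regime in which they find the last layer to be worse.

Between the extremes, each BFE is the solution of a coupled nonlinear system with one unknown per layer. We compare these solutions over the whole range.

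> With equal widths and tuned priors, the last layer has strictly larger limiting BFE at every finite ratio of width to sample size.

**Contributions**

1. We prove this ordering for all depths and activations. The input may also be wider, and the last hidden layer narrower, than the other layers (Theorem 1).
2. We construct networks showing that no uniform multiplicative gap holds, and that neither of these two width conditions can be relaxed (Theorem 2).
3. We show that a random last layer must be wider by an explicit factor to match the NTK. The factor is optimal, and is exponential in the depth for every nonlinear activation (Theorem 3).

## 2 Background

### 2.1 Bayesian UQ

Immer et al. (2021) treat linearized networks as Bayesian models, and Kristiadi et al. (2020) give arguments for using only the last layer. Qadeer et al. (2023) find that the CK often predicts as well as the NTK. Calvo-Ordoñez et al. (2026) argue that it omits uncertainty from earlier layers, and propose a correction.

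**Free energies.** The closest work is Wilson et al. (2026), whose model and criterion we adopt. Their formula, like ours, rests on the limiting spectra of Fan and Wang (2020). Hodgkinson et al. (2023) found the optimally regularized BFE of the linear kernel, which is our benchmark in Theorem 3. To our knowledge, no ordering of the CK and NTK free energies at finite width ratios has been proved before.

### 2.2 DNNs

Let $X_0\in\mathbb R^{d_0\times n}$ contain the inputs, and let $X_l=d_l^{-1/2}\sigma(W_lX_{l-1})$ for $1\le l\le L$. The network outputs are $\mathbf w^TX_L$. The CK matrix is $X_L^TX_L$, and the NTK matrix is the Gram matrix of the gradients of the outputs in all weights.

**Assumption 1.** The depth $L\ge1$ is fixed, and $n/d_l\to\gamma_l\in(0,\infty)$ for $0\le l\le L$. The weights, the labels and the entries of $\sqrt{d_0}X_0$ are independent $\mathcal N(0,1)$ variables. The activation has bounded first and second derivatives, with $\mathbb E\sigma(\xi)=0$ and $\mathbb E\sigma(\xi)^2=1$ for $\xi\sim\mathcal N(0,1)$.

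This is the Gaussian-input setting of Wilson et al. (2026, Theorem 1). The labels can be read as residuals from a correct prior mean. We write

$$\beta=(\mathbb E\sigma'(\xi))^2,\qquad \varepsilon=1-\beta,\qquad a=\mathbb E\sigma'(\xi)^2,\qquad r_+=\sum_{k=0}^L(a^k-\beta^k).$$

If $c_1,c_2,\dots$ are the normalized Hermite coefficients of $\sigma$, then $\sum c_j^2=1$, $\beta=c_1^2$ and $a=\sum jc_j^2$. Hence

$$0\le\beta\le1,\qquad a\ge1+\varepsilon.\tag{1}$$

### 2.3 Bayesian Models

Take a GP with prior covariance $K/\lambda$ and noise variance $\tau$. Put

$$g(s)=s-1-\log s,\qquad h(s)=g(1-s)=\sum_{j\ge2}\frac{s^j}{j}.$$

If $\mu$ is the limiting spectral law of $K$, the limiting BFE per observation (Wilson et al., 2026) is

$$\mathcal F_\infty^{\tau,\lambda}=\mathcal F_{\min}+\frac12\int g\Big(\frac1{s/\lambda+\tau}\Big)\,\mu(ds),\qquad \mathcal F_{\min}=\frac{1+\log2\pi}{2}.\tag{2}$$

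The two kernels have different scales, so we tune $\lambda$ separately for each, as that paper does. For $0<\tau<1$, define the **excess free energy**

$$\mathcal E=\min_{\lambda>0}\mathcal F_\infty^{\tau,\lambda}-\mathcal F_{\min}.$$

The minimum is attained, since (2) diverges as $\lambda\to0$ and has negative derivative in $1/\lambda$ at $1/\lambda=0$. For $\tau\ge1$ it is optimal to discard the kernel, so there is nothing to compare.

## 3 Theory

**Theorem 1 (Strict Ordering).** *Under Assumption 1, suppose that*

$$\gamma_0\le\gamma_1=\dots=\gamma_{L-1}\le\gamma_L,\tag{3}$$

*which for $L=1$ means $\gamma_0\le\gamma_1$. Then $\mathcal E_{\rm NTK}<\mathcal E_{\rm CK}$ for every $\tau\in(0,1)$.*

The proof is in Appendices A and B. We rewrite the BFE as the cost of sending traffic along intervals of layers. For the CK, every interval ends at layer $L$. For the NTK of a nearly linear network, almost all traffic starts at layer $0$. We therefore compare the NTK with the CK read in reverse order, and use (1) to pay for the remaining traffic.

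### 3.1 Sharpness

This reversal becomes exact for deep, nearly linear networks. Let $\psi$ be the multiple of $\cos s-e^{-1/2}$ with $\mathbb E\psi(\xi)^2=1$, and set

$$\sigma_L(s)=\sqrt{1-L^{-3}}\;s+L^{-3/2}\psi(s).$$

**Theorem 2 (Sharpness).** *Fix $\gamma,\tau\in(0,\frac12)$, and consider the network of depth $L$ with activation $\sigma_L$.*

*(a) If every $\gamma_l$ equals $\gamma$, then $\mathcal E_{\rm NTK}/\mathcal E_{\rm CK}\to1$ as $L\to\infty$.*

*(b) Fix $\kappa\in(1,2]$. Change either $\gamma_0$ to $\kappa\gamma$, or $\gamma_L$ to $\gamma/\kappa$. Then $\mathcal E_{\rm CK}<\mathcal E_{\rm NTK}$ for all large $L$.*

Thus both inequalities in (3) are exact thresholds. The proof is in Appendix C.

### 3.2 Width Needed to Close the Gap

Theorem 2 lets the activation depend on the depth. For a fixed activation the kernels behave very differently. Define

$$\Phi(\gamma,\tau)=\frac12\min_{0\le u<\min(1,1/\gamma)}\left[g\Big(\frac{1-u}\tau\Big)+\frac{h(\gamma u)}\gamma\right].$$

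This is the excess free energy of the Marchenko–Pastur law, studied by Hodgkinson et al. (2023). It is positive. It is also strictly increasing in $\gamma$, because the minimizer is nonzero and $h(\gamma u)/\gamma$ increases with $\gamma$.

**Theorem 3 (Equivalent Width).** *Under Assumption 1, for arbitrary widths and $\tau\in(0,1)$,*

$$\mathcal E_{\rm CK}\ge\Phi(\gamma_L,\tau),\qquad \mathcal E_{\rm NTK}\le\Phi(\Gamma,\tau),\qquad \Gamma=\frac{\sum_{k=0}^L\gamma_{L-k}(k+1)^2\beta^{2k}}{\big(\sum_{k=0}^La^k\big)^2}.$$

*In particular, let all widths equal $d$. If the CK of a second network satisfying Assumption 1, of any depth and activation, has excess at most this $\mathcal E_{\rm NTK}$, then its last hidden width is asymptotically at least $M_Ld$, where*

$$M_L=\frac{\big(\sum_{k=0}^La^k\big)^2}{\sum_{k=0}^L(k+1)^2\beta^{2k}}.$$

*For each $\tau$, no larger factor is valid for all ratios $n/d$.*

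The proof is in Appendix D. If $\sigma$ is nonlinear, then $\beta<1<a$, so $M_L=\Theta(a^{2L})$. At fixed $n/d$ and $\tau$, it follows that $\mathcal E_{\rm NTK}/\mathcal E_{\rm CK}=O(a^{-2L})$. For example, $\sigma\propto\sin$ has $a=\coth1$ and $\beta=1/\sinh1$, giving $M_5\approx6$ and $M_{10}\approx63$.

### 3.3 Connection to Trained Networks

Wilson et al. (2026) observe that the BFE of the CK falls below that of the NTK during training. This does not conflict with Theorem 1. When the prior mean interpolates the labels, the BFE reduces to $\frac12\log\det(K/\lambda+\tau I)$ plus a constant. Since $K^{\rm CK}\preceq K^{\rm NTK}$, at a common $\lambda$ this quantity favors the CK for every network, and favors the zero kernel still more.

## 4 Conclusion

For random networks of equal widths, the agreement between last-layer and full linearization occurs only in the limit $n/d\to0$. At every positive ratio the full linearization has lower tuned BFE, and for a fixed nonlinear activation its advantage is exponential in the depth. The ordering is nevertheless sensitive to the architecture, since a small change in the first or last width can reverse it.

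**Limitations & Future Work.** Our results concern random weights, isotropic inputs and labels independent of the inputs. They do not address the empirical UQ comparisons of Wilson et al. (2026). We do not know whether Theorem 1 holds for every nonincreasing sequence of widths.

## A Limiting Free Energy

### A.1 Limiting Spectra

We use the following results of Fan and Wang (2020, Theorems 3.4 and 3.7, Lemmas 3.5 and G.6). Write $K_{-1}=I$ and $K_l=X_l^TX_l$. Each kernel has the same compactly supported limiting spectrum as $\sum_{l=-1}^Lz_lK_l$. For the CK, $z_L=1$ and the other coefficients vanish. For the NTK, $z_{-1}=r_+$ and $z_l=\beta^{L-l}$ for $l\ge0$.

If $\beta=0$, the limiting spectrum of $K_L$ is Marchenko–Pastur with ratio $\gamma_L$. If $\beta>0$, the limits

$$t_l(\mathbf z,\mathbf w)=\lim\frac1n\operatorname{Tr}\Big(\sum_{j\le l}z_jK_j\Big)^{-1}\Big(\sum_{j\le l}w_jK_j\Big)$$

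exist whenever $\operatorname{Im}z_{-1}<0$, $z_0,\dots,z_{l-1}$ are real, $z_l\ne0$ and $\operatorname{Im}z_l\le0$. For $l\ge1$ there is $s_l\in\mathbb C^+$ such that

$$s_l=\frac1{z_l}+\gamma_lt_{l-1}(\mathbf z',\mathbf e),\qquad t_l(\mathbf z,\mathbf w)=\frac{w_l}{z_l}+t_{l-1}\Big(\mathbf z',\mathbf w_{<l}-\frac{w_l}{z_l}\mathbf z_{<l}\Big),\tag{4}$$

where $\mathbf e=(\varepsilon,0,\dots,0,\beta)$ and $\mathbf z'=\mathbf z_{<l}+\mathbf e/s_l$.

### A.2 Routes and Loads

A *route* is an interval $[i,k]\subseteq\{0,\dots,L\}$ or the empty set. Put $\pi_0=\beta^L$ and $\pi_i=\varepsilon\beta^{L-i}$ for $i\ge1$, so that $\sum_{i\le k}\pi_i=\beta^{L-k}$. We assign weights to routes as follows.

- **CK:** $\nu_{[i,L]}=\pi_i$, and all other weights are zero.
- **NTK:** $\nu_{[i,k]}=\pi_i$ for all $i\le k$, and $\nu_\emptyset=r_+$.

**Lemma 1 (Loads).** *For either kernel and arbitrary widths, let $t=\lambda\tau$, $m=\int(s+t)^{-1}\mu(ds)$ and $u=1-tm$. There are loads $u_0,\dots,u_L$, analytic in $t$, with $p_l:=1-\gamma_lu_l\in(0,1]$ and*

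$$u=\sum_rf_r,\qquad u_l=\sum_{r\ni l}f_r,\qquad\text{where } f_r=m\nu_rp^r,\quad p^r=\prod_{l\in r}p_l.\tag{5}$$

*Moreover,*

$$2(\mathcal F_\infty^{\tau,\lambda}-\mathcal F_{\min})=g\Big(\frac{1-u}\tau\Big)+\Psi(u),\qquad\Psi(u)=\sum_{l=0}^L\frac{h(\gamma_lu_l)}{\gamma_l}.\tag{6}$$

*As $t$ decreases, $u$ increases strictly and takes every value in $(0,\min(1,1/\max_l\gamma_l))$.*

A sum over layers equivalent to (6) appears in Wilson et al. (2026, Appendix A.4). Our comparison rests on the form (5), which resembles the fixed-point equations of loss networks (Kelly, 1991).

*Proof.* Suppose $\beta>0$, and take $t$ in the lower half-plane. Iterate $\mathbf z\mapsto\mathbf z'$ from $\mathbf z^{(L)}=(z_{-1}+t,z_0,\dots,z_L)$, and let $\zeta_l$ be the last coordinate of $\mathbf z^{(l)}$. Let $T_l$ be $t_L(\mathbf z^{(L)},\cdot)$ evaluated at the $l$th coordinate vector. Put $\phi_0=m$, and for $l\ge1$ put $\phi_l=\varepsilon m+\beta T_{l-1}$ and $p_l=1/(\zeta_ls_l)$.

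Each $t_l$ is linear in $\mathbf w$, and $t_l(\mathbf z,\mathbf z)=1$. Hence (4) gives, for $l\ge1$,

$$p_l=\frac1{1+\gamma_l\zeta_l\phi_l},\qquad T_l=p_l\phi_l,\qquad\zeta_{l-1}=z_{l-1}+\beta p_l\zeta_l.\tag{7}$$

At $l=0$, define $p_0$ by the first identity. The second is then the Marchenko–Pastur equation $(1+zm_0(z))(1+\gamma_0m_0(z))=m_0(z)$ at $z=-z^{(0)}_{-1}/\zeta_0$.

The functions $m$ and $T_l$ are Stieltjes transforms, evaluated at $-t$, of finite positive measures on $[0,\infty)$. So (7) continues analytically to $t>0$, where descending induction gives $\zeta_l\ge0$ and $p_l\in(0,1]$. Set $u_l=\zeta_lT_l$, so that $p_l=1-\gamma_lu_l$. Unrolling (7) gives

$$T_l=m\beta^{l-L}\sum_{i\le l}\pi_i\,p_i\cdots p_l,\qquad\zeta_l=\sum_{k\ge l}z_k\beta^{k-l}\,p_{l+1}\cdots p_k.$$

Together with $u=z_{-1}m+\sum_{k\ge0}z_kT_k$, this proves (5). If $\beta=0$, only the routes $\{L\}$ and $\emptyset$ can have positive weight, and (5) is the Marchenko–Pastur equation for $K_L$.

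By (2), the left side of (6) equals $g((1-u)/\tau)+J$, where $J=\int\log(s+t)\,\mu(ds)+\log m$. Let a dot denote $d/d\log m$. Differentiating $u=1-tm$ gives $\dot J=m\dot t+1=u-\dot u$. Put

$$\xi_l=-\dot p_l/p_l=\gamma_l\dot u_l/p_l,\qquad\xi(r)=\sum_{l\in r}\xi_l.$$

Then $\dot f_r=f_r(1-\xi(r))$, so

$$u-\dot u=\sum_lu_l\xi_l=\dot\Psi.\tag{8}$$

Both $J$ and $\Psi$ vanish as $m\to0$, which proves (6).

Finally, $u=\int s(s+t)^{-1}\mu(ds)$ is strictly monotone. If its limit as $t\to0$ is below $1$, then $m\to\infty$. That limit is then at least $1/\max\gamma_l$, since otherwise $p_l\ge1-\gamma_lu$ stays away from zero and (5) forces $u\to\infty$. ∎

## B Proof of Theorem 1

By Lemma 1, it suffices to prove $\Psi_{\rm NTK}(u)<\Psi_{\rm CK}(u)$ at the optimal $u$ for the CK. The NTK also attains this value of $u$, because the CK has $u=u_L<1/\gamma_L$.

If $\beta=1$, every CK load equals $u$, while the NTK has $u_l\le u$ and $u_L<u$. If $\beta=0$, only $u_L$ is nonzero. It equals $u$ for the CK, and is smaller for the NTK since $r_+>0$. We may therefore assume $0<\beta<1$.

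Let $\gamma$ be the common middle ratio in (3), or $\gamma=\gamma_0$ if $L=1$. Put $\kappa_l=\gamma_l/\gamma$ and $v=\gamma u<1$. In this appendix and the next, we multiply all loads and all $f_r$ by $\gamma$.

### B.1 The Reversed CK

A *profile of mass* $v\in(0,1)$ is a sequence $v=V_0>V_1>\dots>V_L>0$ such that, with $V_{L+1}=\beta V_L$ and $\Delta_k=V_k-V_{k+1}$,

$$\Delta_k=\beta(1-V_k)\Delta_{k-1},\qquad1\le k\le L.\tag{9}$$

For equal widths, (5) shows that the CK loads, read from layer $L$ down to layer $0$, form a profile.

Solve (9) backwards from $\Delta_L=\varepsilon V_L$. Every $V_k$ and $\Delta_k$ is a continuous, strictly increasing function of $V_L$, until the largest term $V_0$ reaches $1$. So each mass has exactly one profile, and all $V_k$ and $\Delta_k$ increase with the mass.

**Lemma 2 (Two Profiles).** *Let $V,V'$ be profiles of masses $v>v'$. Put $w=V-V'$ and $G=\sum_{k=0}^L[h(V_k)-h(V_k')]$. Then $w$ is positive and decreasing, and*

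$$\sum_{j\le k}w_j\ge(v-v'-G)\sum_{j\le k}\beta^j,\qquad0\le k\le L.$$

*Proof.* The first claim follows from the monotonicity above. Let $E_k=\beta V_k-V_{k+1}$. Then $E_L=0$, and (9) gives

$$E_{k-1}-E_k=\beta V_k\Delta_{k-1}=\tfrac\beta2\big(V_{k-1}^2-V_k^2-\Delta_{k-1}^2\big).$$

Therefore

$$E_k=\frac\beta2\Big(V_k^2-V_L^2-\sum_{j=k}^{L-1}\Delta_j^2\Big).\tag{10}$$

By monotonicity, $E_k-E_k'\le\frac12(V_k^2-V_k'^2)\le G_k$, where $G_k=h(V_k)-h(V_k')$. Hence $w_{k+1}\ge\beta w_k-G_k$, and so $w_j\ge\beta^jw_0-\sum_{i<j}\beta^{j-1-i}G_i$. Summing over $j\le k$ proves the claim. ∎

### B.2 Splitting the NTK

Let $v_l$ be the scaled NTK loads and put $C=\gamma m$, so that $f_r=C\nu_rp^r$. By (3), $p_l\le1-v_l$ for $l\ge1$.

Call $[i,k]$ an *inner route* if $i\ge1$. Write $v_l=A_l+B_l$, where $B_l$ is the contribution of the inner routes and

$$A_l=\sum_{k\ge l}\delta_k,\qquad\delta_k=f_{[0,k]}=C\beta^Lp_0\cdots p_k,\qquad A_{L+1}=0.$$

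Define

$$P=\sum_{r\text{ inner}}f_r,\qquad Q=C\sum_{r\text{ inner}}\nu_r=C\sum_{k=0}^L(\beta^k-\beta^L).$$

By (1), $a^k-1\ge k\varepsilon\ge1-\beta^k\ge\beta^{L-k}-\beta^L$. Thus $a^k-\beta^k\ge2(\beta^{L-k}-\beta^L)$, and summing gives $Cr_+\ge2Q$. Since $v=A_0+P+Cr_+$, the number $v'=A_0+Q$ satisfies

$$v-v'\ge P+Q>0.\tag{11}$$

Let $V$ and $V'$ be the profiles of masses $v$ and $v'$.

**Lemma 3 (Routes from the Input).** *For every nonincreasing sequence $c_k\ge0$ with $v'+c_0<1$,*

$$\sum_{k=0}^Lh(A_k+c_k)\le\sum_{k=0}^Lh(V'_k+c_k).$$

*Proof.* We first show that

$$\rho_k:=\prod_{j\le k}\frac{1-V_j'}{1-A_j}\le1,\qquad0\le k\le L.\tag{12}$$

Suppose not, and let $k$ be the first maximizer of $\rho$. Then $V_k'<A_k$ and $V'_{k+1}\ge A_{k+1}$, the latter also when $k=L$. Hence $\Delta_k'<\delta_k$. For $j<k$, the inequality $\rho_k\ge\rho_j$ gives

$$\prod_{j<i\le k}(1-V_i')\ge\prod_{j<i\le k}(1-A_i)\ge\prod_{j<i\le k}p_i=\frac{\delta_k}{\delta_j}.$$

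Using (9), and then $\delta_j\le C\beta^L$, we obtain

$$\Delta_j'\le\beta^{j-k}\delta_j\le\beta^{j-L}\delta_j\le\delta_j+C(\beta^j-\beta^L).$$

It follows that $v'=V_k'+\sum_{j<k}\Delta_j'<A_0+Q$, a contradiction. This proves (12).

Put $\eta_k=-\log(1-A_k)$ and $\eta_k'=-\log(1-V_k')$. By (12), all partial sums of $\eta'-\eta$ are nonnegative. The function

$$F_k(\eta)=h(1-e^{-\eta}+c_k)=\eta-\log(1-c_ke^\eta)+e^{-\eta}-1-c_k$$

is convex. Its derivative at $\eta_k$ is

$$D_k=(A_k+c_k)\Big(1+\frac{c_k}{1-A_k-c_k}\Big),$$

which is nonnegative and nonincreasing in $k$. Summation by parts now gives

$$\sum_k[F_k(\eta_k')-F_k(\eta_k)]\ge\sum_kD_k(\eta_k'-\eta_k)\ge0.\qquad∎$$

**Lemma 4 (Comparison).** $\sum_{l=0}^Lh(v_l)<\sum_{k=0}^Lh(V_k)$.

*Proof.* Take $w$ and $G$ from Lemma 2. We show that either $G$ covers the whole cost of the inner routes, or $w$ dominates their loads.

*Case 1: $G\ge Q$.* We have $h'(v_l)=v_l/(1-v_l)\le1/p_l-1$ for $l\ge1$. Also,

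$$1+\sum_{l\in r}(1/p_l-1)\le1/p^r.\tag{13}$$

By convexity of $h$,

$$\sum_l[h(v_l)-h(A_l)]\le\sum_lB_lh'(v_l)\le\sum_{r\text{ inner}}f_r\Big(\frac1{p^r}-1\Big)=Q-P<G.$$

Lemma 3 with $c=0$ then gives $\sum h(v_l)<\sum h(V_k')+G=\sum h(V_k)$.

*Case 2: $G<Q$.* An inner route $[i,i']$ with more than $j$ layers satisfies $f_{[i,i']}\le\beta^jf_{[i+j,i']}$. This shortening is injective, so such routes carry at most $\beta^jP$ in total. For any set $I$ of $k+1$ layers,

$$\sum_{l\in I}B_l\le\sum_{r\text{ inner}}f_r\min(|r|,k+1)\le P\sum_{j\le k}\beta^j<\sum_{j\le k}w_j,$$

where the last step uses Lemma 2 and (11).

Since $A$ is decreasing, the sum of the $k+1$ largest $v_l$ is strictly less than $\sum_{j\le k}(A_j+w_j)$ for every $k$. So $(v_l)$ is weakly majorized by $\theta(A+w)$ for some $\theta<1$. Sums of increasing convex functions respect weak majorization (the Tomić–Weyl inequality; see Marshall et al., 2011). Combining this with Lemma 3 for $c=w$,

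$$\sum h(v_l)<\sum h(A_k+w_k)\le\sum h(V_k'+w_k)=\sum h(V_k).\qquad∎$$

Lemma 4 proves Theorem 1 when all widths are equal.

### B.3 The First and Last Widths

Let $\tilde V_k$ be the scaled CK load of layer $L-k$. Then $\tilde V_0=v$, and $\tilde V$ satisfies (9), except that the factor $1-\tilde V_L$ is replaced by $1-\kappa_0\tilde V_L$. We claim that

$$\tilde V\ge V\ \text{ if }\kappa_0\le1,\qquad\tilde V\le V\ \text{ if }\kappa_0\ge1.\tag{14}$$

Suppose $\kappa_0\le1$ and $\tilde\Delta_0>\Delta_0$. Forward induction gives $\tilde V_k<V_k$ and $\tilde\Delta_k>\Delta_k$ for $1\le k\le L$. This contradicts $\Delta_L=\varepsilon V_L$ and $\tilde\Delta_L=\varepsilon\tilde V_L$. Hence $\tilde\Delta_0\le\Delta_0$, and forward induction gives $\tilde V\ge V$. The other case is symmetric.

Put $e_l(s)=h(\kappa_ls)/\kappa_l-h(s)$, whose derivative has the sign of $\kappa_l-1$. Then

$$\begin{aligned}\gamma\Psi_{\rm NTK}&=\textstyle\sum_l h(v_l)+e_0(v_0)+e_L(v_L),\\ \gamma\Psi_{\rm CK}&=\textstyle\sum_k h(\tilde V_k)+e_0(\tilde V_L)+e_L(v).\end{aligned}\tag{15}$$

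Under (3), $e_0$ is nonincreasing and $e_L$ is nondecreasing. If $v_0\ge\tilde V_L$, the theorem follows from Lemma 4, (14) and $v_L\le v$.

Otherwise the NTK has the smaller load at layer $0$. For either kernel and $l\ge1$, the routes containing both $l-1$ and $l$ carry the following fraction of $u_l$:

$$\theta_l=\frac{R_l}{\pi_l+R_l},\qquad R_l=\sum_{i<l}\pi_i\,p_i\cdots p_{l-1}.$$

The CK has $\theta_lu_l=u_{l-1}$. The NTK has $\theta_lu_l<u_{l-1}$, because some of its routes end at $l-1$. Smaller loads below layer $l$ make $\theta_l$ larger. By induction the NTK has the smaller load at every layer, and again $\Psi_{\rm NTK}<\Psi_{\rm CK}$. ∎

## C Proof of Theorem 2

Here $\varepsilon=L^{-3}$ and $a=1+O(\varepsilon)$, so $r_+=O(1/L)$. All $\gamma_l$ are below $1$, so both kernels attain every $u\in(0,1)$.

For each $L$, let $u$ be optimal for the NTK, and evaluate both kernels at this $u$. It suffices to argue along a subsequence on which $v=\gamma u$ tends to some $v_*\in[0,\gamma]$ and the sequences below converge coordinatewise.

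**The CK.** Let $V$ be the profile of mass $v$. By (9), $\varepsilon V_L=\Delta_L\le e^{-LV_L}$, so $V_L=O(L^{-1}\log L)$. Sum (10) over $k\ge N$, using $E_k\le\Delta_k$ and $(j-N+1)\Delta_j\le V_N$. This gives

$$\frac\beta2\sum_{k=N}^LV_k^2\le V_N+\frac{V_N^2}2+\frac{(L+1)V_L^2}2=V_N+\frac{V_N^2}2+o(1).\tag{16}$$

The limit $Z$ of $V$ is therefore square summable, and $\sum h(V_k)\to\sum h(Z_k)<\infty$. It satisfies

$$Z_0=v_*,\qquad Z_k-Z_{k+1}=(1-Z_k)(Z_{k-1}-Z_k)\quad(k\ge1).\tag{17}$$

Only one nonincreasing solution of (17) tends to zero. Indeed, if two solutions differ at $k=1$, induction shows that the gap between them never shrinks. By (14) and (15),

$$\limsup\gamma\Psi_{\rm CK}\le\sum h(Z_k)+e_L(v_*).$$

**The NTK.** The constant $C$ is bounded, because $v\ge\delta_0\ge C\beta^L(1-2\gamma)$. Hence $Cr_+$, $Q$ and $P$ tend to zero. So $v_l-A_l\to0$ and $A_0\to v_*$.

Since $\delta_k=(1-v_k)\delta_{k-1}$ for $1\le k<L$, the limit of $(v_l)$ is a nonincreasing solution of (17). Either it equals $Z$, or it stays away from zero and the sum of $h$ over it is infinite. In both cases Fatou's lemma gives

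$$\liminf\gamma\Psi_{\rm NTK}\ge\sum h(Z_k)+e_0(v_*).$$

**Conclusion.** By (6),

$$\liminf(\mathcal E_{\rm NTK}-\mathcal E_{\rm CK})\ge\frac{e_0(v_*)-e_L(v_*)}{2\gamma}.$$

In (a) the right side is zero, so Theorem 1 shows that the difference tends to zero. Keeping only the term $l=L$ in (6) gives $\mathcal E_{\rm CK}\ge\Phi(\gamma,\tau)>0$, and the ratio tends to one.

In (b) the right side is positive unless $v_*=0$. In that case $\liminf2\mathcal E_{\rm NTK}\ge g(1/\tau)$. For a small fixed $u$, (14)–(16) give $\limsup\Psi_{\rm CK}(u)\le u+O(u^2)$. Since $\tau<\frac12$,

$$\limsup2\mathcal E_{\rm CK}\le g(1/\tau)-(1/\tau-2)u+O(u^2)<g(1/\tau).\qquad∎$$

## D Proof of Theorem 3

We return to the unscaled loads of Lemma 1.

**The CK bound.** The CK has $u_L=u$, so $\Psi(u)\ge h(\gamma_Lu)/\gamma_L$. Thus $\mathcal E_{\rm CK}\ge\Phi(\gamma_L,\tau)$, with equality when $\beta=0$.

**The NTK bound.** Put $S=\sum_r\nu_r$ and $S_l=\sum_{r\ni l}\nu_r$. For the NTK, $S=\sum_{k=0}^La^k$ and $S_l=(L-l+1)\beta^{L-l}$, so $\Gamma=\sum_l\gamma_lS_l^2/S^2$.

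Differentiating (5) gives $p_l\xi_l/\gamma_l=\sum_{r\ni l}f_r(1-\xi(r))$. Multiply by $\xi_l$, sum over $l$, and combine with $\dot u=\sum_rf_r(1-\xi(r))$. This gives the first identity below, and the second is (8):

$$\dot u=\sum_rf_r(1-\xi(r))^2+\sum_l\frac{p_l\xi_l^2}{\gamma_l},\qquad u=\sum_rf_r(1-\xi(r))+\sum_lu_l\xi_l.$$

By the Cauchy–Schwarz inequality and (13),

$$u^2\le\dot u\Big(u+\sum_l\frac{\gamma_lu_l^2}{p_l}\Big)=\dot u\sum_rf_r\Big(1+\sum_{l\in r}\big(\tfrac1{p_l}-1\big)\Big)\le\dot u\,mS.$$

So $1/u-1/(mS)$ is nonincreasing in $m$. As $m\to0$, (5) gives $u=mS-m^2S^2\Gamma+O(m^3)$. Therefore

$$\frac1u-\frac1{mS}\le\Gamma,\qquad\text{and hence}\qquad\dot u\ge u(1-\Gamma u).$$

As $t\to0$, either $u\to1$ or $m\to\infty$. The first inequality thus shows that $u$ takes every value in $(0,\min(1,1/\Gamma))$. On this range, the second inequality and (8) give

$$\Psi'(u)=\frac u{\dot u}-1\le\frac{\Gamma u}{1-\Gamma u}.$$

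Integrating, $\Psi(u)\le h(\Gamma u)/\Gamma$, so $\mathcal E_{\rm NTK}\le\Phi(\Gamma,\tau)$. With equal widths $\Gamma=\gamma/M_L$, and the width bound follows from the strict monotonicity of $\Phi$.

**Optimality of $M_L$.** Let the common ratio $\gamma$ tend to zero. Then $p_l\to1$ uniformly in $u\in(0,1)$, so $u_l=(1+o(1))uS_l/S$ and $\Psi(u)=(1+o(1))\Gamma u^2/2$. The minimizer in (6) tends to $1-\tau$, which gives

$$\mathcal E_{\rm NTK}\sim\frac{\gamma(1-\tau)^2}{4M_L}.$$

In the same way, $\Phi(\gamma,\tau)\sim\gamma(1-\tau)^2/4$. For any $M>M_L$, a network with $\beta=0$ and last hidden width $Md$ has $\mathcal E_{\rm CK}=\Phi(\gamma/M,\tau)$. This is smaller than $\mathcal E_{\rm NTK}$ once $\gamma$ is small enough. ∎
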